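# The Least Margin of a Safety Index under Sampled Control

Claude

*Autonomous unpublished manuscript*

## Abstract

A safety index combines a state constraint, its time derivatives and a constant margin. Safe reinforcement learning tunes these parameters and enforces the index only at sampling instants, so a valid index can fail to keep the physical system safe. The best general sampled-data guarantees give up a layer of the safe set of width $O(h^2)$, where $h$ is the sampling period. This paper determines how much margin is needed. For a large class of nonlinear systems of any relative degree, an index with real negative roots needs **no margin** under fast sampling, provided its slowest root is simple. Outside this class we find the sharp worst-case coefficient of $h^2$. If the slowest root has multiplicity $m\ge2$, a parity law applies. The least margin is zero when an odd number of real plant poles lie to the right of that root. It is $\exp(-(c+o(1))h^{-2/m})$, with $c$ explicit, when the number is even. On an integrator chain of even length at least four, the critically damped index without margin is valid but unsafe for every gain and every sampling period.

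## 1 Introduction

Safe reinforcement learning (RL) must respect a constraint $\phi_0\le0$ on a system that moves in continuous time, although the agent acts in discrete steps. A common tool is the *safety index* $\phi$, a linear combination of $\phi_0$ and its derivatives plus a margin $\sigma$. Ma et al. (2021) learn the index together with the policy. They call the index *valid* if, at every state, some action satisfies a one-step inequality on $\phi$.

The reason that $\phi\le0$ should imply $\phi_0\le0$ comes from continuous time. If the characteristic polynomial of the index has real negative roots, there is no overshoot (Liu and Tomizuka, 2014). That argument needs $\phi\le0$ at all times. Under sampled control, $\phi$ can become positive between steps, and the margin has to absorb the error.

The synthesis loss of Ma et al. does not measure this error. On a fixed transition its derivative in $\sigma$ is never negative, and their training does lower $\sigma$. This leads to our question: *how far can the margin be lowered before a valid index stops certifying safety, and for which gains can it be removed?*

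***Contributions.***

1. We prove exact continuous-time safety with zero margin for a class of unknown nonlinear systems, and find the sharp worst-case margin outside it (Theorem 1).
2. For repeated roots, we prove a parity law that decides whether a margin is needed, and compute its exponential order, including the constant (Theorem 2).
3. We show that the classical real-root rule can fail at every sampling period (Theorem 3).

### 1.1 Related works

Chains of first-order factors underlie the safety index, nonovershooting control (Krstic and Bement, 2006), and exponential and high-order control barrier functions (CBFs) (Nguyen and Sreenath, 2016; Xiao and Belta, 2022). Zhao et al. (2024) give index design rules for planar robots in discrete time.

Sampled-data CBF methods tighten the constraint so that the enforced function keeps its sign between samples. Shaw Cortez et al. (2021) use Lipschitz bounds. Breeden et al. (2022) reduce the lost layer from $O(h)$ to $O(h^2)$ and ask whether conservatism can be reduced further. Later work treats high relative degree and local curvature bounds, again by tightening (Oruganti et al., 2023; Tan et al., 2024; Liu et al., 2025; Chaubey et al., 2026). We instead let the index change sign, and ask whether this ever reaches $\phi_0$.

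Two of our ingredients are classical. A simple dominant eigenvalue gives an invariant cone (see Grussler and Rantzer, 2019). Sampling moves the zeros of a linear system (Åström et al., 1984; Hagiwara, 1996), and a perturbed multiple zero can split into complex ones. The latter is the linear mechanism behind Theorem 2. To our knowledge, the resulting margins have not been determined before, even for linear plants.

## 2 Problem Formulations

Actions $a\in\mathcal A$ are held constant on the *hold intervals* $[jh,(j+1)h]$, and $s_j=s(jh)$ is the sampled state. The safe set is $\{\phi_0\le0\}$, and $\phi_0$ has relative degree $n+1\ge2$. The safety index is

$$\phi=\sigma+\phi_0+k_1\dot\phi_0+\dots+k_n\phi_0^{(n)},\qquad \sigma\ge0,\quad k_n>0 .$$

For a given $\eta_D\ge0$, the safe action constraint is

$$\phi(s_{j+1})\le\max\{\phi(s_j)-\eta_D,\,0\}.\tag{1}$$

We use the non-strict form of Zhao et al. (2024). Our safety results also cover the strict form, and our counterexamples have finitely many steps and can be perturbed to satisfy it.

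**Definition 1 (Compliant run).** A trajectory on $[0,Jh]$ is *compliant* if $\phi(s_0)\le0$ and (1) holds at each step. Equivalently, $\phi(s_j)\le0$ for all $j$. It *starts at rest* if $\dot\phi_0=\dots=\phi_0^{(n)}=0$ at time $0$.

**Definition 2 (Soundness and least margin).** The index is *sound* if every compliant run that starts at rest satisfies $\phi_0(s(t))\le0$ for all real $t\in[0,Jh]$. For fixed gains, the *least margin* is $\sigma^*(h)=\inf\{\sigma\ge0:\phi\text{ is sound}\}$.

**Remark 1.** Some condition on the initial state is necessary. For $n\ge2$, the set $\{\phi\le0,\ \phi_0\le0\}$ can contain states with $\phi_0=0<\dot\phi_0$. Theorem 1(a) allows a whole cone of initial states.

Let $D=d/dt$ and set

$$p(z)=\frac{1+k_1z+\dots+k_nz^n}{k_n},\qquad y=-\phi_0-\sigma,\qquad \psi=p(D)y=-\frac{\phi}{k_n}.$$

Compliance means $\psi(jh)\ge0$ for all $j$, and safety means $y\ge-\sigma$. The vector $x=(y,\dot y,\dots,y^{(n-1)})$ satisfies

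$$\dot x=Ax+b\psi,$$

where $A$ is the companion matrix of $p$ and $b=e_n$. Let $g(t)=e_1^\top e^{At}b$ be the impulse response of $1/p$.

We also use the $h$-periodic function $\omega$ given by $\omega(t)=t(h-t)/2$ on $[0,h]$. Its maximum is $h^2/8$ and its mean is $h^2/12$. The difference $\omega-h^2/12$ has a primitive of size $O(h^3)$.

Positive constants $c,C$ may change from line to line and never depend on $h$, $\sigma$ or the run. We write $w^\pm=\max(\pm w,0)$.

**Assumption 1.** Along trajectories, $\phi_0$ is $C^n$. On each hold interval it is $C^{n+2}$, and

$$|\phi_0^{(n+2)}|\le M\sum_{i=1}^{n+1}|\phi_0^{(i)}|+W .$$

Every smooth plant of this relative degree satisfies the assumption on compact state and action sets, for some $M$ and $W$. One can take $W=0$ whenever $\phi_0^{(n+1)}$ is a $C^1$ function of $(\phi_0,\dots,\phi_0^{(n)},a)$ with bounded state derivatives. Section 5 gives further examples.

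## 3 Safety without a Margin

When $W=0$, the excursions of the index between samples are small *relative to the state*. An invariant cone can absorb an error of this kind. In this section constants depend only on the gains and $M$.

### 3.1 The Index between Samples

**Lemma 1 (Relative excursions).** *Let Assumption 1 hold and let $h$ be small. Suppose $I=[t_0,t_1]$ lies in a hold interval and $\psi(t_0)=\psi(t_1)=0$. Then, for all $t,u\in I$,*

$$|x(u)-x(t)|+|\psi(u)|+|\dot\psi(u)|\le Ch\,(|x(t)|+W),\tag{2}$$

$$|\psi(t)|\le\omega(t)\big(C|x(t)|+(1+Ch)W\big).\tag{3}$$

*Along a compliant run, $\psi^-(t)$ is bounded by the right side of (3) at every time $t$.*

*Proof.* See Appendix A.1. ∎

### 3.2 An Invariant Cone

Suppose that

$$p(z)=\prod_{i=1}^n(z+\lambda_i),\qquad 0<\lambda_1<\lambda_2\le\dots\le\lambda_n.\tag{4}$$

Take $\mu=(\lambda_1+\lambda_2)/2$, or $\mu=2\lambda_1$ if $n=1$. Define $p_0=1$, $p_1=z+\mu$, and $p_i=(z+\lambda_i)p_{i-1}$ for $2\le i\le n$. Let

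$$\mathcal K=\{x:\ p_i(D)y\ge0\ \text{ for } 0\le i<n\}.$$

**Lemma 2 (Robust cone).** *The cone $\mathcal K$ lies in $\{y\ge0\}$. It contains the usual high-order CBF set $\{\prod_{l\le i}(D+\lambda_l)y\ge0,\ 0\le i<n\}$, and hence all rest states with $y\ge0$. There is $\varepsilon_0>0$ such that $x(0)\in\mathcal K$ and $p(D)y\ge-\varepsilon_0|x|$ almost everywhere imply $x(t)\in\mathcal K$ for all $t\ge0$.*

*Proof.* See Appendix A.2. ∎

**Theorem 1 (Simple slowest root).** *Let Assumption 1 and (4) hold. There is $h_0>0$, depending only on the gains and $M$, such that the following hold for $h\le h_0$.*

*(a) If $W=0$ and $\sigma=0$, every compliant run that starts in $\mathcal K$ stays in $\mathcal K$ at all real times. In particular, the index is sound with zero margin.*

*(b) In general, $\sigma^*(h)\le(\frac1{12}+Ch)\,k_nWh^2$. Some plant satisfying Assumption 1 has $\sigma^*(h)\ge(\frac1{12}-Ch)\,k_nWh^2$.*

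*Proof.* If $W=0$, Lemma 1 gives $p(D)y\ge-Ch^2|x|$, and Lemma 2 gives (a). For (b), see Appendix A.3. ∎

Part (a) uses no bound on the states or the actions, and no model beyond $M$. The same argument covers the usual CBF filter, sampled without any tightening.

**Corollary 1 (Sampled CBF filter).** *Let Assumption 1 hold with $W=0$, and let $\sigma=0$. Suppose $(z+\lambda_0)p(z)$ has real negative roots, the largest being simple. Impose only $\dot\phi\le-\lambda_0\phi$, at the start of each hold interval. For small $h$, the cone of Lemma 2 for $(z+\lambda_0)p(z)$ is forward invariant, so trajectories starting in it are safe at all times.*

*Proof.* See Appendix A.4. ∎

## 4 Repeated Roots and the Parity Law

Equal roots are a standard design choice, but Lemma 2 does not cover them. Here the *sign* of the excursions matters. We also allow complex roots, since learned gains need not give real ones.

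### 4.1 Fast Sampling

**Assumption 2.** With $d=-\phi_0$ and $s=(d,\dot d,\dots,d^{(n)})$, the plant is $d^{(n+1)}=f(s,a)$, where $f$ is $C^1$ and $\partial_af>0$. The action set is a compact interval, and $f(0,a_*)=0$ for an interior action $a_*$. Runs lie in a fixed compact neighborhood of $s=0$.

**Assumption 3.** The polynomial $p$ has a root $-\lambda<0$ of multiplicity $m$, and all other roots have smaller real part. Moreover, $g(t)>0$ for $t>0$.

Assumption 2 implies Assumption 1 with $W=0$. Assumption 3 holds whenever all roots are real and negative, because $g$ is then a convolution of exponentials.

The plant linearized at the boundary has characteristic polynomial

$$\chi(z)=z^{n+1}-\sum_{i=0}^n\frac{\partial f}{\partial d^{(i)}}(0,a_*)\,z^i .$$

Put $q=p^{(m)}(-\lambda)/m!>0$. For $m\ge2$, let $\zeta_m$ be the first positive zero of

$$Z_m(\tau)=\sum_{j\ge0}\frac{(-1)^j\,\tau^{mj+m-1}}{(mj+m-1)!}.$$

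For example, $\zeta_2=\pi$ and $\zeta_3\approx4.23$.

**Theorem 2 (Parity law).** *Let Assumptions 2 and 3 hold.*

*(a) If $m=1$ or $\chi(-\lambda)<0$, the index is sound with $\sigma=0$ for all small $h$.*

*(b) If $m\ge2$ and $\chi(-\lambda)>0$, then $\sigma^*(h)>0$ for all small $h$, and*

$$\ln\sigma^*(h)=-(1+o(1))\,\lambda\,\zeta_m\left(\frac{12\,q}{\lambda\,\chi(-\lambda)\,h^2}\right)^{1/m}\qquad(h\to0).$$

*With $\sigma=0$, the constraint $\phi_0\le0$ can be violated even at a sampling instant.*

*(c) If $m\ge2$ and $\chi(-\lambda)=0$, then $h^{2/m}\ln\sigma^*(h)\to-\infty$, where $\ln0=-\infty$.*

*Proof.* See Appendices B.1 and B.2. ∎

**Remark 2.** Suppose $\chi(-\lambda)\ne0$. Then $\chi(-\lambda)<0$ exactly when an odd number of real plant poles, counted with multiplicity, lie to the right of $-\lambda$. In all three cases the least margin is smaller than every power of $h$.

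### 4.2 Every Sampling Period

For an integrator chain, $\chi(-\lambda)=(-\lambda)^{n+1}$. The *critically damped* index $p=(z+\lambda)^n$ therefore needs no margin under fast sampling if the relative degree is two or odd. In the remaining cases, no choice of $\lambda$ or $h$ removes the need for one.

**Theorem 3 (Failure of critical damping).** *Let $d^{(n+1)}=a$ with $n+1\ge4$ even, and let $p=(z+\lambda)^n$. Then $\sigma^*(h)>0$ for every $\lambda>0$ and every $h>0$. This holds for unrestricted states and actions, and also when they are confined to neighborhoods of zero.*

*Proof.* See Appendix B.3. ∎

With unrestricted actions this index is valid, since one action can give $\phi(s_{j+1})$ any value. It also obeys the real-root rule. Thus validity and real roots together do not imply safety.

## 5 Examples

**A robot near a wall.** Consider a unicycle with bounded acceleration $a_1$, bounded turn rate $a_2$, and speed $V\in[V_{\min},V_{\max}]$ with $V_{\min}>0$. While the action is held, its clearance $d$ from a straight wall satisfies

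$$\dddot d=\frac{2a_1}{V}\Big(\ddot d-\frac{a_1}{V}\dot d\Big)-a_2^2\,\dot d .$$

So $W=0$. By Theorem 1(a), the index $-d-k\dot d$ needs no margin under fast sampling, from any state with $\phi\le0$ and $d\ge0$.

**A circular hazard.** Now let $d$ be the squared distance to the center minus the squared radius. The same identity holds with the extra term $2Va_1$. Hence a margin of $(\frac16+O(h))\,kV_{\max}\max|a_1|\,h^2$ suffices. At constant speed none is needed.

**Actuator lag.** Take a double integrator with actuator bandwidth $\Lambda$, so that $\chi=z^2(z+\Lambda)$, and let $p=(z+\lambda)^2$. If $\Lambda<\lambda$, no margin is needed for small $h$. If $\Lambda>\lambda$, then

$$\ln\sigma^*(h)\sim-\frac{\pi}{h}\sqrt{\frac{12}{\lambda(\Lambda-\lambda)}} .$$

A faster actuator thus destroys exact soundness, although the violation is extremely small.

## 6 Conclusion

Under fast sampling, the margin a safety index needs is of order $h^2$ in the worst case, but it is zero or exponentially small for large classes of plants. For index synthesis this gives a simple rule when $W=0$. Keep the roots real and negative, with the slowest separated from the others, and the margin can be removed.

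The results concern soundness with exact state information. Validity under input limits must still be established or learned. We have not optimized $h_0$, and Theorem 2(c) does not decide whether the margin is exactly zero.

## Appendix A. Theoretical Results in Section 3

### A.1 Proof of Lemma 1

The vector $(x,\psi,\dot\psi)$ is an invertible linear function of $(y,\dots,y^{(n+1)})$, and $\ddot\psi-y^{(n+2)}$ is linear in the same variables. So Assumption 1 gives

$$|\ddot\psi|\le C(|x|+|\psi|+|\dot\psi|)+W.\tag{5}$$

By the error formula for linear interpolation, each $t\in I$ has a point $u_t\in I$ with

$$\psi(t)=-\tfrac12(t-t_0)(t_1-t)\,\ddot\psi(u_t).\tag{6}$$

Let $K=\max_I|\ddot\psi|$ and $R=\max_I|x|$. Rolle's theorem gives $|\dot\psi|\le hK$, and (6) gives $|\psi|\le h^2K/8$. For small $h$, (5) then yields $K\le C(R+W)$.

It follows that $|\dot x|\le C(R+W)$ on $I$, and so $R\le2|x(t)|+W$ for small $h$. This proves (2). Substituting (2) into (5) gives $K\le C|x(t)|+(1+Ch)W$. Since $\frac12(t-t_0)(t_1-t)\le\omega(t)$, (3) follows from (6).

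In a compliant run, $\psi\ge0$ at both ends of each hold interval. So every $t$ with $\psi(t)<0$ lies in an interval $I$ of the stated kind. ∎

### A.2 Proof of Lemma 2

For $i\ge2$,

$$\prod_{l=2}^i(z+\lambda_l)=p_{i-1}+(\lambda_i-\mu)\prod_{l=2}^{i-1}(z+\lambda_l).$$

Iterating and multiplying by $\mu-\lambda_1$ gives, for $1\le i\le n$,

$$p_i=\prod_{l=1}^i(z+\lambda_l)+\sum_{j<i}c_{ij}\,p_j,\qquad c_{ij}=(\mu-\lambda_1)\prod_{l=j+2}^i(\lambda_l-\mu)>0.\tag{7}$$

Induction on $i$ proves the stated inclusion.

Put $y_i=p_i(D)y$. Since $y_0,\dots,y_{n-1}$ are linear coordinates for $x$, we can choose $\varepsilon_0$ with $\varepsilon_0|x|\le\sum_{j<n}c_{nj}|y_j|$. Then (7) gives

$$y_n\ge\sum_{j<n}c_{nj}(y_j-|y_j|)=-2\sum_{j<n}c_{nj}\,y_j^- .$$

For $i<n$, $\dot y_i$ equals $y_{i+1}$ minus a positive multiple of $y_i$. Hence $\frac{d}{dt}y_i^-\le y_{i+1}^-$ almost everywhere. The sum $S=\sum_{i<n}y_i^-$ therefore satisfies $\dot S\le CS$. As $S(0)=0$, it vanishes identically. ∎

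### A.3 Proof of Theorem 1(b)

Here $g\ge0$ and $\int_0^\infty g=1/p(0)=k_n$. Integration by parts gives, uniformly in $t\ge0$,

$$(g*\omega)(t)=\frac{h^2}{12}\int_0^tg+O(h^3).\tag{8}$$

**Upper bound.** By Lemma 1, $\psi\ge-Ch^2|x|-W'\omega$ with $W'=(1+Ch)W$. Define

$$\tilde y=y+W'\,g*\omega+C_1Wh^4,$$

and let $\tilde x$ collect its derivatives of order less than $n$. Then $|x-\tilde x|\le CWh^2+C_1Wh^4$. For $C_1$ large and $h$ small,

$$p(D)\tilde y\ge-Ch^2|x|+C_1Wh^4/k_n\ge-Ch^2|\tilde x| .$$

A compliant start at rest has $y(0)\ge0$, so $\tilde x(0)\in\mathcal K$. Lemma 2 gives $\tilde y\ge0$. By (8), $y\ge-(\frac1{12}+Ch)k_nWh^2$, which proves the bound.

**Lower bound.** Take the plant $d^{(n+1)}=a+Wt$ with $d=-\phi_0$, $a\in\mathbb R$, and time as an extra state. Start at rest with $y=0$. The next sample of $\psi$ is affine in the action with positive slope, so we can keep $\psi(jh)=0$ for all $j$.

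On hold intervals $y^{(n+2)}=W$. Hence (2) and (6) give $\psi=-\omega\,(W+O(|x|+hW))$. Since $A$ is Hurwitz and $h$ is small, this forces $|x|\le CWh^2$ at all times. Therefore $y=-W\,g*\omega+O(Wh^3)$.

By (8), $y(t)\le-(\frac1{12}-Ch)k_nWh^2$ for large $t$. The function $y$ does not depend on $\sigma$, so every smaller margin is unsound. ∎

### A.4 Proof of Corollary 1

Let $\Psi=\dot\psi+\lambda_0\psi$ and $\tilde x=(y,\dots,y^{(n)})$. On hold intervals, $|\dot\Psi|+|\dot{\tilde x}|\le C(|\tilde x|+|\Psi|)$. Also $\Psi\ge0$ at the start of each one.

If $\Psi(t)<0$, then $\Psi$ has a zero $t_0<t$ in the same hold interval. For small $h$, on $[t_0,t]$ we get $\max|\Psi|\le Ch\max|\tilde x|$, and then $\max|\tilde x|\le2|\tilde x(t)|$. Thus $\Psi\ge-Ch|\tilde x|$ everywhere, and Lemma 2 applies in degree $n+1$. ∎

## Appendix B. Theoretical Results in Section 4

Throughout B.1 and B.2, put

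$$\alpha=\lambda\chi(-\lambda),\qquad v=(1,-\lambda,\dots,(-\lambda)^{n-1})^\top,\qquad \langle t\rangle=1+t .$$

### B.1 Two Auxiliary Lemmas

**Lemma 3 (Curvature near the boundary).** *There is a vector $\gamma$ with $\gamma^\top v=\alpha$ and the following property. For every $\varepsilon>0$ there is $\delta>0$ such that, if $I$ is as in Lemma 1, $t\in I$ and $|x(t)|+h+\sigma\le\delta$, then*

$$|\ddot\psi(u)-\gamma^\top x(t)|\le\varepsilon|x(t)|\qquad\text{for all }u\in I.$$

*Proof.* The polynomial $z^2p-z\chi$ has degree at most $n+1$. Divide it by $p$:

$$z^2p-z\chi=(\beta_1z+\beta_0)\,p+\sum_{i<n}\gamma_iz^i .$$

Setting $z=-\lambda$ gives $\gamma^\top v=\alpha$. Now apply the identity to $y$, and differentiate the plant equation with the action held. With $f_i=\partial f/\partial d^{(i)}$,

$$\ddot\psi=\gamma^\top x+\beta_0\psi+\beta_1\dot\psi+\sum_{i=0}^n\big(f_i(s,a)-f_i(0,a_*)\big)\,y^{(i+1)} .$$

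By (2), all of $y,\dots,y^{(n+1)}$ are $O(|x(t)|)$ on $I$. So $s$ and $f(s,a)=y^{(n+1)}$ are $O(\delta)$. The only zero of $f(0,\cdot)$ in the compact set $\mathcal A$ is $a_*$, so $a\to a_*$ uniformly as $\delta\to0$. Continuity of the $f_i$, together with (2), finishes the proof. ∎

For $m\ge2$, the Jordan form of the companion matrix gives a linear functional $\ell$ such that

$$e^{\lambda t}e^{At}x=\ell(x)\frac{t^{m-1}}{(m-1)!}\,v+O(\langle t\rangle^{m-2}|x|),\qquad t\ge0.\tag{9}$$

Partial fractions give $\ell(b)=1/q$. Since $\ell(Ax)=-\lambda\ell(x)$ and $Ae_1=-p(0)b$, we also have $\ell(e_1)=p(0)/(\lambda q)>0$.

The function $Z=Z_m$ solves $Z^{(m)}=-Z$, and it *changes sign* at a finite $\zeta_m$. To see this, suppose $Z>0$ on $(0,\infty)$. Then $Z^{(m-1)}$ decreases. It cannot stay nonnegative, since $Z$ would then increase and drive it to $-\infty$. So it is eventually below a negative constant, which forces $Z\to-\infty$, a contradiction. If the zero $\zeta_m$ were multiple, then $Z$ would have $m+1$ zeros in $[0,\zeta_m]$ counted with multiplicity. Rolle's theorem would give a zero of $Z^{(m)}=-Z$ in $(0,\zeta_m)$, which is impossible.

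**Lemma 4 (Slow oscillation).** *Let $m\ge2$. Fix $\theta>0$ and a vector $\gamma$ with $\beta:=\gamma^\top v>0$, and put $\nu=(\beta h^2/12q)^{1/m}$. Suppose that $|x(t_0)|\le2$ and, for some $\varepsilon\in[0,1]$,*

$$\dot x=Ax+b\psi,\qquad|\psi+\omega\,\gamma^\top x|\le\varepsilon h^2|x| .$$

*Then, for small $h$ and $0\le t\le\theta/\nu$,*

$$\big|e^{\lambda t}x(t_0+t)-\ell(x(t_0))\,\nu^{1-m}Z_m(\nu t)\,v\big|\le C\big(\langle t\rangle^{m-2}+\varepsilon\langle t\rangle^{m-1}\big),$$

*with $C$ independent of $\varepsilon$ and $t_0$.*

*Proof.* On this range $h^2\langle t\rangle^m\le C$. The function $U(t)=\nu^{1-m}Z_m(\nu t)$ satisfies $|U|\le Ct^{m-1}$, $|\dot U|\le Ct^{m-2}$ and

$$U(t)=\frac{t^{m-1}}{(m-1)!}-\nu^m\int_0^t\frac{(t-u)^{m-1}}{(m-1)!}\,U(u)\,du.\tag{10}$$

Write $e^{\lambda t}x(t_0+t)=\ell(x(t_0))U(t)v+\Delta(t)$ and insert this into the variation-of-constants formula. The terms containing $\Delta$ are bounded by $Ch^2\langle t\rangle^{m-1}\int_0^t|\Delta|$. In the other terms, make three replacements.

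- Replace $\psi$ by $-\omega\gamma^\top x$. The error is $O(\varepsilon h^2\langle t\rangle^{2m-1})=O(\varepsilon\langle t\rangle^{m-1})$.
- Replace each matrix exponential by its leading term in (9). The error is $O(\langle t\rangle^{m-2}+h^2\langle t\rangle^{2m-2})=O(\langle t\rangle^{m-2})$.
- Replace $\omega$ by $h^2/12$. Integrating by parts, the error is $O(h^3\langle t\rangle^{2m-2})=O(\langle t\rangle^{m-2})$.

What remains is $\ell(x(t_0))v$ times the right side of (10). Hence

$$|\Delta(t)|\le C\big(\langle t\rangle^{m-2}+\varepsilon\langle t\rangle^{m-1}\big)+Ch^2\langle t\rangle^{m-1}\int_0^t|\Delta| .$$

Gronwall's inequality completes the proof. ∎

### B.2 Proof of Theorem 2

The proof has four steps.

1. We add a small multiple of $y$ to $\psi$, so that the sum is nonnegative when $x$ is small and points along $v$.
2. We show that past nonnegative input moves the state toward that direction.
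3. We deduce that negative input is dominated by recent positive input, which bounds $y$ from below.
4. We construct a run that matches the bound.

Assume $0\le\sigma\le h$, and fix $\lambda'\in(0,\lambda)$. Choose a number $\beta$, a function $\kappa(t)$ and a horizon $T$ as follows.

| Case | $\beta$ | $\kappa(t)$ | $T$ |
|---|---|---|---|
| I: $\alpha<0$ | $0$ | $0$ | $\infty$ |
| II: $\alpha\ge0$, $m=1$ | $\alpha+1$ | $\beta h^2/8$ | $\infty$ |
| III: $\alpha\ge0$, $m\ge2$ | any $\beta>\alpha$ | $\beta\omega(t)$ | $\theta/\nu$ |

In Case III, $\theta\in(0,\zeta_m)$ is arbitrary and $\nu=(\beta h^2/12q)^{1/m}$. In every case $\beta>\alpha$ and $0\le\beta\omega\le\kappa\le Ch^2$. Constants may depend on these choices, and $h$ is taken small afterwards.

**Step 1 (Sign of the input).** Take a compliant run that starts at rest, and extend $y$ to negative times by the constant $y(0)\ge0$. Put $w=\psi+\kappa y$. This function is continuous, is bounded by $C$, and is nonnegative for $t\le0$. Lemma 1 gives

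$$w^-\le Ch^2|x|.\tag{11}$$

Define $\mathcal N=\{x:\ |x-x_1v|\le\rho x_1,\ 0\le x_1\le\rho\}$, where $x_1=y$ is the first coordinate. For a small fixed $\rho>0$ we claim that

$$x(t)\in\mathcal N\ \Longrightarrow\ w(t)\ge0.\tag{12}$$

This is clear if $\psi(t)\ge0$. Otherwise $t$ lies in an interval $I$ as in Lemma 1. Since $\gamma^\top v=\alpha<\beta$, Lemma 3 gives $\ddot\psi\le\beta y(t)$ on $I$ when $\rho$ and $h$ are small. Then (6) gives $\psi(t)\ge-\beta\omega(t)y(t)$, which proves (12).

**Step 2 (The response kernel).** Let $X(t,u)$ solve

$$\partial_tX=(A-\kappa(t)\,be_1^\top)X,\qquad X(u,u)=b,$$

and let $G=e_1^\top X$. Call $r=t-u$ the *age*. Since $\kappa=O(h^2)$, Gronwall's inequality bounds the transition matrix of this system by $Ce^{-\lambda'r}$. As $x$ is bounded,

$$x(t)=\int_{-\infty}^tX(t,u)\,w(u)\,du,\qquad|X(t,u)|\le Ce^{-\lambda'r}.\tag{13}$$

Let $\lambda_h=\lambda$ in Cases I and III. In Case II, let $-\lambda_h=-\lambda+O(h^2)$ be the simple root of $p+\kappa$ near $-\lambda$. Define

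$$\Gamma(r)=\min(r,1)^{n-1}\max(r,1)^{m-1}e^{-\lambda_hr}.$$

We claim that

$$c\,\Gamma(r)\le G\le C\,\Gamma(r)\qquad(0<r\le T),\tag{14}$$

$$|X-Gv|\le C(h+1/r)\,G\qquad(1\le r\le T).\tag{15}$$

First let $r\ge T_1$, where $T_1$ is a large constant. In Cases I and II both claims follow from partial fractions. In Case II the spectral gap is uniform in $h$, and the dominant eigenvector is $v+O(h^2)$. In Case III, apply Lemma 4 with $\gamma=\beta e_1$ and $\varepsilon=0$, noting that $Z_m(\tau)$ is comparable to $\tau^{m-1}$ on $(0,\theta]$.

For $r\le T_1$, variation of constants gives $G=g(r)+O(h^2r^n)$. By Assumption 3, $g(r)$ is comparable to $r^{n-1}$ on this range. This gives (14), and (15) follows because $X$ is bounded.

**Step 3 (Lower bound on $y$).** In Case III let $E=e^{-\lambda'T}$. In the other cases let $E>0$ be arbitrary; no constant below depends on it. By (13), ages above $T$ contribute at most $CE$ to $x(t)$. Define

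$$B(t)=E+\int_{-\infty}^te^{-2\lambda(t-u)}w^+(u)\,du .$$

We claim that $w^-<hB$ throughout the run. This holds for $t\le0$. By continuity, it suffices to assume $w^-\le hB$ on $(-\infty,t]$ and prove $w^-(t)\le Ch^2B(t)$.

Put

$$P^+=\int_{t-T}^tG(t,u)\,w^+(u)\,du,\qquad P^-=\int_{-\infty}^t\Gamma(t-u)\,w^-(u)\,du .$$

The function $e^{\lambda_hr}\Gamma(r)$ is nondecreasing, so $\int_0^r\Gamma(r-u)e^{-2\lambda u}du\le C\,\Gamma(r)$. Combining this with the assumed bound, Fubini's theorem, (14) and $\Gamma(r)\le Ce^{-\lambda'r}$, we get

$$P^-\le Ch\,(P^++E).\tag{16}$$

Consequently, for small $h$,

$$y(t)\ge P^+-CP^--CE\ge-CE.\tag{17}$$

Next fix a large constant $T_0\ge1$, and let

$$\bar x=\int_{t-T}^{t-T_0}X(t,u)\,w^+(u)\,du,\qquad\bar y=e_1^\top\bar x .$$

By (13)–(15) and the bound on $w$, we can choose $T_0$ so that $0\le\bar y\le\rho/2$ and $|\bar x-\bar yv|\le\rho\bar y/2$. Thus $\mathcal N$ contains the ball of radius $c\bar y$ about $\bar x$. Also $P^+\le\bar y+CB(t)$.

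The difference $x(t)-\bar x$ consists of four parts.

- Ages above $T$ contribute at most $CE$.
- Positive input of age below $T_0$ contributes at most $CB(t)$.
- Negative input of age below $1$ contributes at most $ChB(t)$, since $B(u)\le e^{2\lambda(t-u)}B(t)$.
- Negative input of age in $[1,T]$ contributes at most $CP^-$, by (14) and (15).

Together with (16), these give

$$|x(t)-\bar x|\le CB(t)+Ch\,\bar y .$$

If $x(t)\in\mathcal N$, then $w^-(t)=0$ by (12). Otherwise $|x(t)-\bar x|\ge c\bar y$. For small $h$ this forces $\bar y\le CB(t)$, and hence $|x(t)|\le CB(t)$. Now (11) gives $w^-(t)\le Ch^2B(t)$. This proves the claim, so (17) holds along the whole run.

In Cases I and II, take $\sigma=0$ and let $E\downarrow0$. This proves (a).

In Case III, (17) shows that the margin $\sigma=Ce^{-\lambda'\theta/\nu}$ is sound; note that it is below $h$ for small $h$. Therefore

$$\limsup_{h\to0}\,h^{2/m}\ln\sigma^*(h)\le-\lambda'\theta\,(12q/\beta)^{1/m}.$$

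Letting $\lambda'\uparrow\lambda$, $\theta\uparrow\zeta_m$ and $\beta\downarrow\alpha$ proves (c) and the upper bound in (b).

**Step 4 (A violating run).** Let $m\ge2$ and $\alpha>0$. Start at rest with $y(0)=h^2$. We choose actions so that $\psi(jh)=0$ for all $j\ge1$.

Such an action exists whenever $s_j=O(h)$ and $\psi(jh)=O(h^2)$. Indeed, during that step $\dot\psi=f(0,a)+O(h)$. This is at least $c$ for the largest action and at most $-c$ for the smallest, so the intermediate value theorem applies.

In the first step, $\psi$ is $O(h^2)$ at both ends and $\ddot\psi$ is bounded. So $\psi=O(h^2)$ throughout that step, and $x(h)=h^2(e_1+O(h))$. In later steps (3) gives $|\psi|\le Ch^2|x|$. Since $A$ is Hurwitz, $|x|\le Ch^2$ at all times. Hence $s_j=O(h)$, and the construction continues indefinitely.

Fix $\theta>\zeta_m$ close enough to $\zeta_m$ that $Z_m(\theta)<0$, and fix a small $\varepsilon>0$. For small $h$, Lemma 3 and (6) give $|\psi+\omega\gamma^\top x|\le\varepsilon h^2|x|$ after time $h$.

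Apply Lemma 4 to $x/h^2$, with $t_0=h$ and $\beta=\alpha$. Let $t$ be the largest multiple of $h$ not exceeding $\theta/\nu$. Then

$$y(h+t)=h^2e^{-\lambda t}\,\nu^{1-m}\big(\ell(e_1)Z_m(\theta)+O(\varepsilon)+o(1)\big)\le-h^2e^{-\lambda\theta/\nu},$$

because $\ell(e_1)>0$ and $\nu^{1-m}\to\infty$. The estimate is uniform in $\sigma\le h$. So every $\sigma<h^2e^{-\lambda\theta/\nu}$ is unsound, with a violation at a sampling instant. Letting $\theta\downarrow\zeta_m$ completes the proof of (b). ∎

### B.3 Proof of Theorem 3

We use Landau's theorem (Widder, 1941, Chapter II, §5): *if the Laplace transform of a nonnegative function has a finite abscissa of convergence, then that real point is a singularity of the transform.*

**The run.** Rescale time so that $h=1$; this replaces $\lambda$ by $\lambda h$. Recall that $n\ge3$ is odd.

A unit step in the action produces $\psi=Q(t):=p(D)\,t^{n+1}/(n+1)!$. This polynomial has $Q(0)=0$, is positive for $t>0$, and has Laplace transform

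$$\hat Q(z)=z^{-2}(1+\lambda/z)^n .$$

Start at rest with $y=0$. Choose the actions so that $\psi(1)=1$ and $\psi(j)=0$ for $j\ge2$. They obey a linear recursion and grow at most exponentially.

It suffices to show that $y$ takes a negative value. We can then truncate the run and scale it into any given neighborhoods of zero. Since $y$ does not depend on $\sigma$, all small margins are unsound.

**Its transform.** For $\operatorname{Re}z>0$, Poisson summation gives

$$F(z):=\sum_{j\ge1}Q(j)e^{-jz}=\sum_{l\in\mathbb Z}\hat Q(z+2\pi il).$$

The right side continues $F$ analytically to $\mathbb C\setminus2\pi i\mathbb Z$.

Let $\delta_j$ be the jump of the action at time $j$, and put $\Delta(z)=\sum_j\delta_je^{-jz}$. For large $\operatorname{Re}z$ we have $\Delta F=e^{-z}$ and $\hat y=\Delta\,z^{-n-2}$. Thus

$$\hat y(z)=\frac{e^{-z}}{P(z)},\qquad P(z)=z^{n+2}F(z)=(z+\lambda)^n+\sum_{l\ne0}R_l(z),$$

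where $R_l(z)=z^{n+2}\hat Q(z+2\pi il)$. The function $P$ is analytic in the strip $|\operatorname{Im}z|<2\pi$. It is positive on $[0,\infty)$, and $P'(0)=n\lambda^{n-1}>0$.

Suppose that $y\ge0$. Let $z_0<0$ be the largest real zero of $P$, or $-\infty$ if there is none. By Landau's theorem, $\hat y$ converges for $\operatorname{Re}z>z_0$. This has two consequences.

- **(i)** $P$ has no zero in the strip with $\operatorname{Re}z>z_0$.
- **(ii)** $\ln P$ is concave on $(z_0,\infty)$, since $\ln\hat y$ is convex by Hölder's inequality.

Put $\vartheta=n\arctan(\lambda/\pi)$. We reach a contradiction in each of three cases.

**Case 1: $\vartheta\ge1.85$.** For $u\ge0$,

$$F(u+i\pi)=2\sum_{l\ge1\text{ odd}}\operatorname{Re}\hat Q(u+i\pi l).\tag{18}$$

This is negative for large $u$, because its leading term is $-Q(1)e^{-u}$. To contradict (i), it is enough to find $u\ge0$ at which it is positive.

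The modulus $|1+\lambda/(u+i\pi l)|$ decreases in $l$. So the terms with $l\ge3$ have total modulus at most $|\hat Q(u+i\pi)|$ times

$$\sum_{l\ge3\text{ odd}}\frac{u^2+\pi^2}{u^2+\pi^2l^2}.$$

This sum increases with $u$. It equals $\pi^2/8-1<0.24$ at $u=0$, and $\frac{5\pi}8\tanh\pi-1<1$ at $u=2\pi$.

The first term in (18) has argument $-\Theta(u)$, where

$$\Theta(u)=2\arg(u+i\pi)+n\big(\arg(u+i\pi)-\arg(u+\lambda+i\pi)\big).$$

In particular, $\Theta(0)=\pi+\vartheta$. If $\vartheta\le\pi$, then $\cos\Theta(0)\ge-\cos1.85>0.27$, so $u=0$ works.

If $\vartheta>\pi$, then $\Theta(0)>2\pi$. Using $\frac12\arctan\xi\ge\arctan\frac{\xi}{2+\xi}$ for $\xi\ge0$, we obtain

$$\Theta(2\pi)=2\arctan\tfrac12+n\arctan\frac{\lambda/\pi}{5+2\lambda/\pi}\le\frac{\Theta(0)}2 .$$

So $\Theta(u)\in2\pi\mathbb Z$ for some $u\in[0,2\pi]$, and this $u$ works.

**Case 2: $\vartheta<1.85$ and $n\ge5$.** Here $\lambda<\pi^2/(n+3)$. Otherwise we would have $\vartheta\ge n\arctan\frac{\pi}{n+3}\ge5\arctan\frac\pi8>1.87$.

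Let $0<u\le\lambda$ and $l\ge1$. Since $n$ is odd,

$$\arg R_l(-u)=-n\arctan\frac{\lambda-u}{2\pi l}-(n+2)\arctan\frac{u}{2\pi l}.$$

Its absolute value is at most $(n+2)\lambda/(2\pi)<\pi/2$. On the real axis $R_{-l}$ is the conjugate of $R_l$. Hence $P>0$ on $[-\lambda,0]$, and so $z_0<-\lambda$. By (ii) and $P'(0)>0$, we must have $P'(-\lambda)>0$.

On the other hand, put $\varphi_l=\arctan(\lambda/2\pi l)$. At $z=-\lambda$,

$$R_l=|R_l|\,e^{-i(n+2)\varphi_l},\qquad\frac{R_l'}{R_l}=-\frac{n+2}{\lambda}\cos\varphi_l\;e^{-i\varphi_l}-\frac{in}{2\pi l}.$$

Therefore

$$\operatorname{Re}R_l'(-\lambda)=-|R_l|\left(\frac{n+2}{\lambda}\cos\varphi_l\cos\big((n+3)\varphi_l\big)+\frac{n}{2\pi l}\sin\big((n+2)\varphi_l\big)\right).$$

This is negative, because $0<(n+3)\varphi_l<\pi/2$. The derivative of $(z+\lambda)^n$ vanishes at $-\lambda$. So $P'(-\lambda)<0$, a contradiction.

**Case 3: $\vartheta<1.85$ and $n=3$.** Now $\lambda<3$, so $\tau:=1/\lambda>1/3$. Put $\xi=\frac12\coth(z/2)$, so that $e^z=(\xi+\frac12)/(\xi-\frac12)$. Differentiating the identity $\sum_l(z+2\pi il)^{-2}=\xi^2-\frac14$ three times gives

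$$F(z)=\lambda^3\big(\xi^2-\tfrac14\big)\,H(\xi+\tau),\qquad H(r)=r^3-\frac r6-\frac{\tau}{12}.$$

The local maximum of $r^3-r/6$ is $1/(27\sqrt2)$, which is less than $1/36<\tau/12$. So $H$ has one real root $r_0>0$ and a nonreal pair with real part $-r_0/2$.

A nonreal root corresponds to a value $\xi_1$, and to a zero $z_1$ of $P$ with $|\operatorname{Im}z_1|<\pi$. If $z_0=-\infty$, this already contradicts (i).

Otherwise $z_0$ corresponds to $\xi_0=r_0-\tau<-\frac12$. Since $\operatorname{Re}\xi_1=-r_0/2-\tau<\xi_0$,

$$e^{\operatorname{Re}z_1}=\frac{|\xi_1+\frac12|}{|\xi_1-\frac12|}\ge\frac{|\operatorname{Re}\xi_1|-\frac12}{|\operatorname{Re}\xi_1|+\frac12}>\frac{|\xi_0|-\frac12}{|\xi_0|+\frac12}=e^{z_0}.$$

This again contradicts (i). Hence $y$ takes a negative value in every case. ∎
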